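# A Square-Root Threshold for Fixed Effects Estimation of Binary Logit Models with Sparse Three-Dimensional Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logit models with sender-time, receiver-time and pair effects are routinely estimated after deleting the observations whose fixed effects have no outcome variation. We analyze this estimator in sparse panels, where almost all observations may be deleted. Outcomes are independent, and regressors and effects are bounded apart from a common intercept that controls sparsity. When the three dimensions grow proportionally, there is a threshold at $\sqrt n$ ones among $n$ observations. If the expected number of ones is $o(\sqrt n)$, the fixed effects separate the data completely with probability tending to one. If it exceeds $\sqrt n(\log n)^{21}$, the estimator exists with probability tending to one, is consistent, and is asymptotically normal around a biased center, with the inverse information as its variance. With at least $n^{1/2+\varepsilon}$ expected ones, we derive the leading bias, which contains terms that are negligible in dense panels. The analytical correction of Stammann (2023) gives valid inference whenever the expected number of ones per fixed effect diverges, and it can fail when that number is bounded. A jackknife of sufficiently high fixed order gives valid inference down to $n^{1/2+\varepsilon}$ ones.

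## 1 Introduction

Granular network data are mostly zeros. In a panel that records whether sender $i$ deals with receiver $j$ in period $t$, many pairs never form a link, and many senders and receivers are inactive in a given period. A logit model with effects $\alpha_{it}+\gamma_{jt}+\rho_{ij}$ then has many fixed effect estimates equal to $-\infty$. The usual response is to delete the affected observations and maximize the likelihood of the rest.

Stammann (2023) characterizes the incidental parameter bias of this estimator in dense panels. There the bias is of larger order than the standard deviation, and an analytical correction removes it. Her assumptions make the deletions asymptotically irrelevant, although she remarks that in applications they aggravate the inference problem. It has remained unknown whether the estimator even exists when the deletions are substantial.

In this paper, we study the estimator from the dense case down to the point where it breaks down. Suppose that all three dimensions are of order $N$, that outcomes are independent, and that all link probabilities are of the same order $p$. Each fixed effect is then estimated from about $Np$ links, so one might expect a breakdown at $p\approx1/N$. Below that level there are more fixed effects than links, the retained share of the sample tends to zero, and a typical retained fixed effect rests on a single link.

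Our main finding is that the breakdown occurs much later, at $p\approx N^{-3/2}$.

1. If $N^3p^2\to0$, the profile likelihood is flat with probability tending to one. If $N^3p^2$ exceeds a power of $\log N$, one round of deletions removes all separation, again with probability tending to one (Theorem 1).
2. In the second case, the estimator is consistent and asymptotically normal around a biased center. Its variance is the inverse information of the full panel, so the deletions cost no precision to first order (Theorem 2).
3. For $p\ge N^{-3/2+\varepsilon}$, the bias contains the known term of order $1/N$ and terms of orders $1/(N^2p)$ and $1/(N^3p^2)$ (Theorem 3).
4. The analytical correction centers the estimator whenever $Np\to\infty$, however slowly. For $N^{-3/2+\varepsilon}\le p\ll1/N$ it still removes the leading bias. However, it misses a term that can distort inference already at $p\asymp1/N$ (Theorem 4 and Section 5).
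5. A jackknife over random partitions of the observations, of an order depending on $\varepsilon$, is centered for all $p\ge N^{-3/2+\varepsilon}$, at no cost in asymptotic variance (Theorem 5).

The existence, normality and jackknife results also allow the dimensions to grow at different rates.

Our work belongs to the bias correction literature of Hahn and Newey (2004) and Fernández-Val and Weidner (2016). For three-dimensional panels, Weidner and Zylkin (2021) treat the Poisson estimator. Czarnowske and Stammann (2025) extend Stammann (2023) to general M-estimators and predetermined regressors, still in dense panels with proportional dimensions. Czarnowske and Stammann (2022) draw attention to the deletions under the name latent unbalancedness.

The closest work on sparse data is Muris and Pakel (2025). They eliminate the effects by conditioning within $2\times2\times2$ subpanels. For $p=N^{-a}$, their hexad logit estimator is consistent if $a<3/2$, and they prove asymptotic normality at the rate $\sqrt{N^3p}$ if $a<1$. Resende, Lecué, Wilner and Choné (2025) develop a related estimator for counts. Neither paper derives the distribution of the maximum likelihood estimator.

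Conditions for its existence in a given data set are known (Haberman 1974; Fienberg and Rinaldo 2012), and Candès and Sur (2020) find the existence threshold for logit models with Gaussian regressors. These results do not locate the threshold for overlapping fixed effects.

Section 2 sets out the model and Section 3 the theory. Section 4 compares it with earlier results, Section 5 works out an example, and Section 6 concludes.

## 2 Model and estimator

### 2.1 Model

We observe $(y_c,x_c)$ for the $n=IJT$ *cells* $c=(i,j,t)$, where

$$
y_{ijt}=\mathbb 1\{\log p+x_{ijt}'\beta^0+\alpha_{it}+\gamma_{jt}+\rho_{ij}\ge\epsilon_{ijt}\}\tag{1}
$$

and $\epsilon_{ijt}$ is standard logistic. The sparsity level $p=p_n\in(0,1]$ is unknown, and no estimator below uses it. Regressors and effects are treated as fixed.

A cell with $y_c=1$ is a *link*. A *line* is a set of cells that share two indices, and a *slice* is a set of cells that share one. There is one fixed effect per line, and each cell lies on three lines. We write $w$ for the cell-by-line incidence matrix and set

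$$
\mu_c=\mathbb Ey_c,\qquad v_c=\mu_c(1-\mu_c),\qquad S_l=\sum_{c\in l}y_c,\qquad \lambda_l=\sum_{c\in l}\mu_c,\qquad V_l=\sum_{c\in l}v_c .
$$

### 2.2 Fixed effects estimation

A cell is *retained* if each of its three lines contains a link. The estimator $\hat\beta$ maximizes the logit likelihood of the retained cells jointly with their fixed effects, without constraints or penalties. Equivalently, it maximizes the profile likelihood of the full panel.

Let $\tilde x$ be the residual from the regression of $x$ on $w$ with weights $v$. The information for $\beta$ when the effects are unknown is

$$
\mathcal I=\sum_cv_c\tilde x_c\tilde x_c' .
$$

The sample analogues $\hat\mu_c,\hat v_c,\hat V_l,\hat x_c,\hat{\mathcal I}$ are computed on the retained cells, with $\hat x$ corresponding to $\tilde x$.

## 3 Asymptotic theory

### 3.1 Assumptions

**Assumption 1 (Sampling and regularity).**

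i) The outcomes follow (1) and are independent across cells.

ii) The dimension of $\beta^0$ is fixed, and $\beta^0$, $x_c$, $\alpha_{it}$, $\gamma_{jt}$, $\rho_{ij}$ are uniformly bounded.

iii) $\min_{\|b\|=1}\min_\phi n^{-1}\sum_c\{x_c'b-(w\phi)_c\}^2$ is bounded away from zero.

iv) $I,J,T\to\infty$.

Thus $\mu_c\asymp v_c\asymp p$, and the eigenvalues of $\mathcal I$ are of order $np$. The quantity that governs the asymptotics is

$$
\kappa=\min\{I,\ J,\ T,\ IJp,\ ITp,\ JTp,\ np^2\}.
$$

We call the panel *proportional* if $I\asymp J\asymp T\asymp N$. In that case $\kappa\asymp\min\{N,np^2\}$.

**Remark 1 (Assumption 1).** For $p=1$, these are essentially the conditions of Stammann (2023) without proportional growth. The relation between the effects and the regressors is unrestricted. Condition iii) concerns the full panel, and nothing is assumed about the random set of retained cells. Condition ii) is a real restriction: it makes all link probabilities of the same order.

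### 3.2 Existence

**Theorem 1 (Existence threshold).** Let Assumption 1 hold.

i) Suppose $\kappa\ge(\log n)^{40}$. With probability tending to one, the likelihood of the retained cells has a finite maximizer, $\hat\beta$ is unique, and uniformly over retained cells

$$
\operatorname{logit}\hat\mu_c=\operatorname{logit}\mu_c+\sum_{l\ni c}\log\frac{S_l}{\lambda_l}+O(\kappa^{-1/10}).\tag{2}
$$

ii) Suppose the panel is proportional and $np^2\to0$. With probability tending to one, there is a $\phi$ with $(2y_c-1)(w\phi)_c>0$ for all $c$. The profile likelihood then equals one for every $\beta$.

All theorems are proved in Appendix B.

**Remark 2 (Theorem 1).** In a proportional panel the threshold is $np\approx\sqrt n$, up to a logarithmic factor whose exponent we have not optimized. The expected share of retained cells is $O(p+(Np)^3)$, so part i) covers samples that are almost entirely deleted. In such samples, (2) shows that the fitted odds exceed the true odds by a diverging factor. The logarithm of this factor is nearly additive over lines, so the fixed effects absorb it.

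### 3.3 Asymptotic distribution

**Theorem 2 (Uncorrected estimator).** Let Assumption 1 hold and $\kappa\ge(\log n)^{40}$. There is a nonrandom $b_n=O(1/\kappa)$ such that

$$
\mathcal I^{1/2}(\hat\beta-\beta^0-b_n)\overset d\to\mathcal N(0,\mathbb I),\qquad \mathcal I^{-1}\hat{\mathcal I}\overset p\to\mathbb I .
$$

To describe $b_n$, let $s_{c1},s_{c2},s_{c3}$ be the elementary symmetric polynomials of degrees one to three in the three numbers $1/\lambda_l$, $l\ni c$. Let $h_c=w_c'\{w'\operatorname{diag}(\mu)w\}^-w_c$, where $w_c'$ is row $c$ of $w$. Define

$$
\begin{aligned}
B^{\rm dense}&=\mathcal I^{-1}\sum_c\tilde x_cv_c\mu_c\sum_{l\ni c}V_l^{-1},\\
B^{\rm line}&=\mathcal I^{-1}\sum_c\tilde x_c\mu_c^2(s_{c1}+2s_{c2}+3s_{c3}),\\
B^{\rm slice}&=-\mathcal I^{-1}\sum_c\tilde x_c\mu_c\{\tfrac12(h_c-s_{c1})+\mu_cs_{c2}\}.
\end{aligned}
$$

In a proportional panel these are $O(1/N)$, $O(1/N+1/(np^2))$ and $O(1/(N^2p))$, respectively. Since $\sum_{c\in l}v_c\tilde x_c=0$ on every line, $B^{\rm dense}$ is the bias expression of Stammann (2023).

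**Theorem 3 (Leading bias).** Let Assumption 1 hold in a proportional panel with $np^2\ge N^\varepsilon$ for some $\varepsilon>0$.

i) If $Np\to\infty$, then $b_n=B^{\rm dense}+O(1/(N^2p))$.

ii) If $Np=O(1)$, then $b_n=B^{\rm line}+B^{\rm slice}+o(1/(np^2))$.

### 3.4 Bias correction

Applied to the retained cells, the debiased estimator of Stammann (2023) is

$$
\tilde\beta=\hat\beta-\hat B,\qquad \hat B=\hat{\mathcal I}^{-1}\sum_c\hat x_c\hat v_c\hat\mu_c\sum_{l\ni c}\hat V_l^{-1}.
$$

**Theorem 4 (Analytical correction).** Let the conditions of Theorem 3 hold.

i) If $Np\to\infty$, then $\mathcal I^{1/2}(\tilde\beta-\beta^0)\overset d\to\mathcal N(0,\mathbb I)$.

ii) If $Np\asymp1$, then $\mathcal I^{1/2}(\tilde\beta-\beta^0-B^{\rm slice})\overset d\to\mathcal N(0,\mathbb I)$.

iii) If $Np\to0$, then $\tilde\beta-\beta^0=o_P(1/(np^2))$.

**Remark 3 (Theorem 4).** When $Np=O(1)$, the plug-in quantity $\hat B$ estimates $B^{\rm line}$ rather than the term $B^{\rm dense}$ for which it was designed. This is why it removes the leading bias in part iii). Part iii) does not assert valid inference. Section 5 shows that the shift in part ii) need not vanish, so the condition in part i) cannot be dropped.

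For inference in sparser panels, we use a jackknife in the tradition of Quenouille (1956) and Dhaene and Jochmans (2015). Hughes (2022) and Higgins (2026) give versions for networks and multi-way fixed effects. For each $m=1,\dots,R$, assign the cells independently and uniformly to $m$ folds. Compute the estimator of Section 2.2 on each fold, treating the other cells as missing, and let $\bar\beta_m$ be the average over the folds. Set

$$
\hat\beta^{\rm J}=\sum_{m=1}^R(-1)^{m-1}\binom Rm\bar\beta_m .
$$

**Theorem 5 (Jackknife).** Let Assumption 1 hold and $\kappa\ge n^\varepsilon$ for some $\varepsilon>0$. For any fixed integer $R\ge5/\varepsilon$, all fold estimators exist with probability tending to one, and

$$
\mathcal I^{1/2}(\hat\beta^{\rm J}-\beta^0)\overset d\to\mathcal N(0,\mathbb I).
$$

**Remark 4 (Theorem 5).** By Theorem 2, the usual full-sample standard errors apply. No homogeneity over time or across nodes is needed. The bound on $R$ is only sufficient, and the weights grow exponentially in $R$. We make no claim about finite-sample performance.

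## 4 Differences to previous results in the literature

### 4.1 Differences in asymptotic distributions

For proportional panels, the results are as follows. In the first three rows the standard deviation is of order $(N^3p)^{-1/2}$.

| Link probability | Uncorrected estimator | Analytical correction | Jackknife |
|---|---|---|---|
| $p\gg1/N$ | bias $O(1/N)$ | centered | centered |
| $p\asymp1/N$ | bias $O(1/N)$ | can be off center | centered |
| $N^{-3/2+\varepsilon}\le p\ll1/N$ | bias $O(1/(N^3p^2))$ | removes the leading bias | centered |
| $p\ll N^{-3/2}$ | does not exist | – | – |

Stammann (2023) and Czarnowske and Stammann (2025) treat the endpoint $p\asymp1$ of the first row. The normal limit of Muris and Pakel (2025) lies within the first row. Their estimator eliminates the effects exactly, and their sampling assumptions differ from ours.

In the third row there are about $N^6p^4$ informative hexads, far fewer than the $N^3p$ links. Theorem 5 shows that, under Assumption 1, this scarcity does not limit the rate of estimation.

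### 4.2 Differences in the expansion

The dense theory expands the likelihood equations around the true fixed effects. That is impossible here, because most estimates are infinite and the others are inconsistent.

We instead subtract $\log(S_l/\lambda_l)$ from each fixed effect and divide its likelihood equation by $S_l$. The resulting equations are analytic in the data and remain meaningful on empty lines. A line sum then enters only through averages over crossing lines, or with a factor $p$. We bound all Taylor coefficients of the solution up to degree $\log n$ by counting repeated cells, as in the moment method for random matrices (Füredi and Komlós 1981).

The existence problem also has a combinatorial form. The nonempty lines are the edges of a graph, and the retained cells are its triangles. A finite maximizer requires triangle weights in $(0,1)$ that sum to $S_l$ on each edge. This is related to fractional triangle decompositions of random graphs (Delcourt, Kelly and Postle 2024; Mahabaduge and Simkin 2025). We use no result from that literature.

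## 5 An analytical example

Let $I=J=T=N$ be even, and give half of the indices in each dimension the sign $\sigma=1$ and half the sign $\sigma=-1$. Let $x_{ijt}=\sigma_i\sigma_j\sigma_t$, fix $\beta^0\ne0$, and set all true effects to zero. Then $\mu_c=\bar p(1+\tau x_c)$ for some $\bar p\asymp p$, and all lines have $\lambda_l=\lambda=N\bar p$. As $p\to0$, we have $\tau\to\tanh\beta^0$. Appendix B.5 shows that

$$
B^{\rm line}\sim\frac{3\tau}N\Big(1+\frac1\lambda\Big)^2,\qquad B^{\rm slice}\sim\frac{3\tau^3}{(1-\tau^2)N\lambda}.\tag{3}
$$

The standard deviation is of order $1/(N\sqrt\lambda)$. If $\lambda\to0$ within the range of Theorem 3, the ratio of bias to standard deviation diverges like $\lambda^{-3/2}$. If $\lambda$ tends to a positive constant, $B^{\rm slice}$ has the order of the standard deviation, and confidence intervals around $\tilde\beta$ undercover in the limit.

## 6 Conclusion

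With independent outcomes, comparable link probabilities and proportional dimensions, the three-way logit estimator survives down to about $\sqrt n$ links. Deleting uninformative observations leaves its first-order variance unchanged, but sparsity adds bias. The existing analytical correction suffices when each fixed effect has many links, and a jackknife covers the range down to $n^{1/2+\varepsilon}$ links.

The behavior inside the logarithmic window around the threshold remains open, as do the cases of unbounded heterogeneity and serial dependence.

---

# Appendix

## A Notation

We write $\operatorname{avg}$ for an average and $C$ for constants that do not depend on $n$. Vector estimates hold coordinatewise. Appendix C does not rely on Appendix B.

**Operators.** For a cell array $f$, let $(Af)_l=\operatorname{avg}_{c\in l}f_c$. Line arrays and index arrays each have three blocks. We give them the sum of the three block averages as inner product, so that $A$ is the adjoint of $w$ when cell arrays carry the average inner product. Define

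$$
(\Gamma g)_{ij}=g_i-g_j,\qquad(\Gamma g)_{jt}=g_j-g_t,\qquad(\Gamma g)_{it}=g_t-g_i,\qquad\Pi=\Gamma\Gamma^* .
$$

Then $w\Pi=0$. Up to scaling, this is the normalization of Stammann (2023). For positive cell weights $\omega$, let $H_\omega=A\operatorname{diag}(\omega)w+\Pi$, and let $P_\omega$ be the $\omega$-weighted projection onto the columns of $w$. Put $W=\mathcal I/(np)$.

**Data.** To treat a jackknife fold together with the full sample, fix $m\ge1$. Let $a_c$ equal $m$ with probability $1/m$ and zero otherwise, independently of everything else. The full sample is the case $m=1$, and constants may depend on $m$. The vector $\xi$ collects the centered variables

$$
\xi^a_c=a_c-1,\qquad \xi^y_c=(a_cy_c-\mu_c)/p .
$$

Define

$$
r_l=\frac{\sum_{c\in l}a_cy_c}{\lambda_l}=1+\frac{p|l|}{\lambda_l}\operatorname*{avg}_{c\in l}\xi_c^y,\qquad z_c=\prod_{l\ni c}r_l,\qquad U_c=p(z_c-1).
$$

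Let $z_{c\setminus l}$ be the product $z_c$ with the factor $r_l$ omitted.

**Equations.** For $u=(\delta,\psi)$, put $\theta_c=\tilde x_c'\delta+(w\psi)_c$. With $o_c=\mu_c/\{p(1-\mu_c)\}\asymp1$, let

$$
f_c=\frac{o_ce^{\theta_c}}{1+(p+U_c)o_ce^{\theta_c}},\qquad \hat\mu_c=pz_cf_c .
$$

If $z_c>0$, then $\operatorname{logit}\hat\mu_c=\operatorname{logit}\mu_c+\log z_c+\theta_c$. This is a three-way logit model with slope $\beta^0+\delta$. Define $F(u,\xi)$ by

$$
F_\delta=\operatorname*{avg}_c\tilde x_c\Big(a_cz_cf_c-\frac{\mu_c}p-\xi_c^y\Big),\qquad
F_l=\operatorname*{avg}_{c\in l}\Big(a_cz_{c\setminus l}f_c-\frac{\mu_c}p\Big)+(\Pi\psi)_l .\tag{4}
$$

We have $F(0,0)=0$ and $\partial_uF(0,0)=\operatorname{diag}(W,H_{v/p})$, which is invertible by Lemma 1. Hence $F(u,\xi)=\nu$ has an analytic solution $u(\xi,\nu)$ near the origin.

Let $u_k=(\delta_k,\psi_k)$ and $Q_k$ be the parts of $u(\xi,0)$ and $\partial_\nu u(\xi,0)$ that are homogeneous of degree $k$ in $\xi$. They are polynomials whose coefficients do not depend on $m$. We never assume that the Taylor series converges at the observed $\xi$. Finally, $L=\lceil\log n\rceil$.

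## B Proofs of main text results

### B.1 Proofs of Theorems 1 and 2

Theorem 1 i) and the consistency of $\hat{\mathcal I}$ follow from Lemma 3 with $m=1$. Define $b_n=\sum_{k=2}^L\mathbb E\delta_k$. Lemma 2 ii) for $k\le10$ and Lemma 3 i) for $k>10$ give $b_n=O(1/\kappa)$. By Lemmas 3 and 4,

$$
\hat\beta-\beta^0=\mathcal I^{-1}\sum_ca_c\tilde x_c(y_c-\mu_c)+\sum_{k=2}^L\mathbb E\delta_k+o_P((np)^{-1/2}).\tag{5}
$$

Since $\tilde x$ is bounded and $np\to\infty$, Lindeberg's theorem gives Theorem 2.

For Theorem 1 ii), we use Gordan's alternative. Either a separating $\phi$ exists, or there is a nonzero array with zero line sums that is nonpositive on links and nonnegative elsewhere. Take one component of its support, where cells on a common line are adjacent. Every line that meets the component contains both a link and a non-link of it.

Every index of the component occurs in at least two of its links. Indeed, a link $(i,j,t)$ gives a non-link $(i,j,t')$, which gives a second link $(i,j',t')$. A component with $k$ links therefore has at most $3k/2$ indices.

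Explore the component from one link, queuing the lines of each link as it is found. For the current line, inspect its cells in the component. If a cell is a link not yet found, add it. If it is a non-link, add one link of the component on each of its other two lines that has no found link. This finds all links of the component.

A step that adds $b\in\{1,2\}$ links and $e$ new indices has *deficit* $3b/2-e$. There are three cases.

- Adding a link on the current line requires one choice of index.
- Adding one link through a non-link requires two choices. The position of the non-link is an old index, because another of its lines has a found link.
- Adding two links requires three choices.

In each case the deficit is nonnegative, and the number of choices of old indices is at most twice the deficit.

An exploration with $k$ links and total deficit $\Delta$ has $3k/2+3/2-\Delta$ indices. There are at most $C^k$ sequences of step types and queue movements. The expected number of such explorations is therefore at most

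$$
C^kp^kN^{3k/2+3/2-\Delta}k^{2\Delta}\le(Cnp^2)^{k/2}N^{3/2}(k^2/N)^\Delta .
$$

A complete exploration has $\Delta\ge3/2$. Those with $k\le L$ contribute at most $\sum_{k\ge1}k^3(Cnp^2)^{k/2}\to0$. A longer exploration has an initial segment with $L$ or $L+1$ links, and the expected number of these is at most $N^{3/2}(Cnp^2)^{L/2}\to0$. ∎

### B.2 Proof of Theorem 3

Here $m=1$.

**Part i).** Lemma 2 iv) for $3\le k\le30$ and Lemma 3 i) for larger $k$ give $b_n=\mathbb E\delta_2+O(1/(N^2p))$.

Near $\xi=0$, the system (4) is equivalent to the ordinary likelihood equations together with a normalization (Lemma 3). So $\delta_2$ is the usual second-order term, as in Cox and Snell (1968):

$$
\delta_2=-\tfrac12\mathcal I^{-1}\sum_c\tilde x_cv_c(1-2\mu_c)\eta_{1c}^2,\qquad\eta_1=\bar P\{(y-\mu)/v\},
$$

where $\bar P$ is the $v$-weighted projection onto the columns of $(x,w)$. Lemma 1 gives $\mathbb E\eta_{1c}^2=\sum_{l\ni c}V_l^{-1}+O(1/(N^2p))$. Now use $\sum_{c\in l}v_c\tilde x_c=0$.

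**Part ii).** Put $D=np^2$. Then $\kappa\asymp D$, and each of $p$, $1/N$, $1/(N^2p)$ and $(np)^{-1/2}$ is $O(1/D)$.

Write $X=O_\prec(d)$ if, for every $e>0$, $|X|\le N^ed$ outside an event whose probability decays faster than any power of $N$. Since $D\ge N^\varepsilon$, the factors $N^e$ are harmless. Call an array *negligible* if it is $o(1/D)$ plus a sum of line effects of size $O(1/D)$. Such an array contributes $o(1/D)$ to an average with weights $\tilde x_c\mu_c/p$, because

$$
\operatorname*{avg}_{c\in l}\tilde x_c\mu_c/p=\operatorname*{avg}_{c\in l}\tilde x_c\mu_c^2/p=O(p).\tag{6}
$$

*Step 1: reduction.* Define

$$
g_l=\operatorname*{avg}_{c\in l}\frac{\mu_c}p(z_{c\setminus l}-1),\qquad\psi^\circ=-H_{\mu/p}^{-1}g,\qquad\vartheta=w\psi^\circ .
$$

Split each $u_k$ with $k\le10$ according to its sequence of draws, as defined in Appendix C.2, and apply Lemma 2.

- Terms with a cell draw are $O_\prec(1/D)$.
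- Other terms with at least two draws have $k/(2s)\ge2/3$, since $s\le3$ when $m=1$. They are $O_\prec(D^{-2/3})$.
- Terms with one draw are $O_\prec(D^{-1/2})$. In $\psi$, those without a cell draw sum to $-H_{v/p}^{-1}g$.

Since $\|H_{v/p}-H_{\mu/p}\|_\infty=O(p)$, the solution satisfies

$$
u=O_\prec(D^{-1/2}),\qquad\psi-\psi^\circ=O_\prec(D^{-2/3}),\qquad U_c=O_\prec(1/D).
$$

Consequently,

$$
\hat\mu_c=z_c\mu_c\{1+\theta_c+\tfrac12\theta_c^2-\mu_c(z_c-1)+O_\prec(D^{-3/2})\}.
$$

Insert this into $F_\delta=0$. In the term that is linear in $\psi$, each $r_l\psi_l$ multiplies $\operatorname{avg}_{c\in l}\tilde x_c\mu_cz_{c\setminus l}/p$. That average is $O_\prec(D^{-1/2})$ by (6) and Lemma 2. Thus replacing $\psi$ by $\psi^\circ$ costs $O_\prec(D^{-7/6})$ in both the linear and the quadratic term.

The terms that contain $\delta$ equal $W\delta+O_\prec(D^{-1/2})\|\delta\|$. On the event of Lemma 3, $\|\delta\|$ has expectation $O(1/D)$, by Lemma 4 and the bound on $b_n$. Taking expectations gives

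$$
Wb_n=-\operatorname*{avg}_c\frac{\tilde x_c\mu_c}p\,\mathbb E\big[z_c-1-\mu_cz_c(z_c-1)+z_c\vartheta_c+\tfrac12z_c\vartheta_c^2\big]+o(1/D).\tag{7}
$$

*Step 2: terms without $\vartheta$.* The three line sums through $c$ share only $y_c$. Hence

$$
\mathbb E(z_c-1)=\mu_c(s_{c2}+s_{c3})+o(1/D),\qquad\mu_c\mathbb Ez_c(z_c-1)=\mu_c(s_{c1}+s_{c2}+s_{c3})+o(1/D).
$$

*Step 3: the term $z_c\vartheta_c$.* Let $l_1,l_2,l_3$ be the lines through $c$. Expand $z_c$ as a sum over triples of links $c_k\in l_k$. Triples that contain $c$ have total expected weight $O(1/D)$. Bounds of the form $O_\prec$ survive conditioning on three links.

Therefore, up to $o(1/D)$, multiplying $\vartheta_c$ or $\vartheta_c^2$ by $z_c$ has the same effect on the expectation as inserting three links. They are placed independently at $c_k\in l_k\setminus\{c\}$, with probabilities proportional to $\mu$.

Write $g=g^{(1)}+g^{(2)}$ and $\vartheta=\vartheta^{(1)}+\vartheta^{(2)}$ for the linear and quadratic parts in $r-1$. Let $Z=w(r-1)$. The coefficients of $\vartheta_c^{(1)}$ on the outcomes are $O(1/(N^2p))$, with absolute sum $O(1/p)$. By linearity, its mean after insertion is $\mathbb EZ_c\vartheta_c^{(1)}+o(1/D)$.

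Before insertion, $\mathbb E\vartheta^{(2)}$ is negligible. Up to $o(1/D)$, insertion changes $\mathbb Eg_l^{(2)}$ only through cells of $l$ whose other two lines both receive a link. This concerns a bounded number of lines, each by $O(1/D)$.

By Lemma 1, only the lines $l_1,l_2,l_3$ then matter for $\vartheta_c$. On $l_k$ the relevant cells are $c$ and $c_k$. The cell $c$ contributes $-\mu_cs_{c3}+o(1/D)$. After averaging over its position, the cell $c_k$ contributes a function of $l_k$ plus $o(1/D)$. Up to a negligible array,

$$
\mathbb Ez_c\vartheta_c=\mathbb EZ_c\vartheta_c^{(1)}-3\mu_cs_{c3}.
$$

*Step 4: the term $z_c\vartheta_c^2$.* Since $r_l=O_\prec(1/(Np))$, insertion changes every $g_l$ by $O_\prec(1/D)$. Thus $\mathbb Ez_c\vartheta_c^2=\mathbb E\vartheta_c^2+o(1/D)$.

The matrix $\mathbb Egg'-\mathbb Eg^{(1)}g^{(1)\prime}$ has diagonal entries $O(1/D)$. Its other entries are $o(1/D)$, for the following reasons.

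- The covariance of $r_l$ and $r_{l'}$ is $O(1/(Np))$ if $l=l'$ and $O(1/(N^2p))$ otherwise.
- In $\mathbb Eg_l^{(2)}g_{l'}^{(2)}$ with $l\ne l'$, a product of two covariances has at most one pair of equal lines. This happens for a fraction $O(1/N)$ of the terms. These products contribute $O((N^2p)^{-2})$.
- The fourth cumulant requires the common cell of $l$ and $l'$. It contributes $O(N^{-2}p(Np)^{-4})$.
- $\mathbb Eg_l^{(1)}g_{l'}^{(2)}$ is an average of third cumulants and is $O((N^2p)^{-2})$.

Lemma 1 now shows that $\mathbb E\vartheta_c^2-\mathbb E(\vartheta_c^{(1)})^2$ is negligible.

*Step 5: collecting terms.* We have $g^{(1)}=A\{(\mu Z-y+\mu)/p\}$, so $Z+\vartheta^{(1)}=P_\mu\{(y-\mu)/\mu\}$. If each $y_c$ had variance $\mu_c$, then $Z_c+\vartheta_c^{(1)}$ and $Z_c$ would have variances $h_c$ and $s_{c1}+2\mu_cs_{c2}$. By the coefficient bounds in Step 3, using the true variances changes their difference by $O(N^{-2})$. Hence

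$$
\mathbb EZ_c\vartheta_c^{(1)}+\tfrac12\mathbb E(\vartheta_c^{(1)})^2=\tfrac12(h_c-s_{c1})-\mu_cs_{c2}+o(1/D).
$$

Up to a negligible array, the expectation in (7) is therefore

$$
-\mu_c(s_{c1}+2s_{c2}+3s_{c3})+\tfrac12(h_c-s_{c1})+\mu_cs_{c2}.\qquad∎
$$

### B.3 Proof of Theorem 4

Write $\lambda=Np$. By passing to subsequences, it suffices to treat two ranges.

**The range $\lambda\le N^{1/6}$.** On the event of Lemma 3, the ratios $\hat\mu_c/(z_c\mu_c)$, $\hat v_c/(z_c\mu_c)$ and $\hat V_l/S_l$ are all $1+O(\kappa^{-1/10})$. With Lemma 3 iii), this gives

$$
\hat B=\frac1{np}\sum_c\{W^{-1}\tilde x_c+O(\kappa^{-1/10})\}\mu_c^2G_c,\qquad G_c=z_c\sum_{l\ni c}\frac{z_{c\setminus l}}{\lambda_l}.
$$

Conditioning on $y_c$ gives

$$
\mathbb EG_c=(s_{c1}+2s_{c2}+3s_{c3})\{1+O(p+1/\kappa)\},\qquad p\,\mathbb EG_c=O(1/\kappa).
$$

The variables $G_c$ and $G_{c'}$ are independent unless the cells share an index. If they share $j\in\{0,1,3\}$ lines, then

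$$
\mathbb EG_cG_{c'}\le C(1+1/\lambda)^j\,\mathbb EG_c\,\mathbb EG_{c'} .
$$

To see this, condition on the boundedly many cells where the lines cross. The remaining parts of the line sums are independent, with $k$th moments at most $C\lambda(1+\lambda)^{k-1}$. A link in a crossing cell has probability $O(p)$ and raises the bound by a factor of at most $C(1+1/\lambda)^3=O(1/p)$.

It follows that $(np)^{-1}\sum_c\tilde x_c\mu_c^2G_c$ has variance at most

$$
C\kappa^{-2}\{N^{-1}+N^{-2}(1+1/\lambda)+N^{-3}(1+1/\lambda)^3\}=O(\kappa^{-3}).
$$

Thus $\hat B=B^{\rm line}+O_P(\kappa^{-11/10})$. Theorems 2 and 3 ii) now give parts ii) and iii). For part iii), note that $B^{\rm slice}$ and $(np)^{-1/2}$ are $o(1/(np^2))$ when $\lambda\to0$.

If $\lambda\to\infty$ in this range, then $B^{\rm line}-B^{\rm dense}=O(p/N+1/(N\lambda))$. This and $N^{-11/10}$ are $o((np)^{-1/2})$, so part i) follows from Theorem 3 i).

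**The range $\lambda\ge N^{1/6}$.** Now every cell is retained with probability tending to one. By (2), $\eta=\operatorname{logit}\hat\mu-\operatorname{logit}\mu$ is uniformly $o_P(1)$. The likelihood equations and Lemma 1 give $\eta=\eta_1+O(\|\eta\|_\infty^2)$. Bernstein's inequality for the line sums gives $\|\eta_1\|_\infty^2=O_P(\log n/\lambda)$.

Write $N\hat B=\Phi(\eta)$, so that $\Phi(0)=NB^{\rm dense}$. The map $\Phi$ is built from smooth pointwise operations, averages, weighted projections and the inversion of $W$. The derivative of $\tilde x$ with respect to the weights $\omega$ is $-P_\omega(\tilde x\,d\omega/\omega)$.

By Lemma 1, these projections and their adjoints $\omega P_\omega\omega^{-1}$ are bounded in the maximum norm. Hence $\Phi$ has bounded second derivative in that norm, and $\Phi'(0)\eta_1$ is an average of $(y_c-\mu_c)/p$ with bounded coefficients. Therefore

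$$
\hat B-B^{\rm dense}=N^{-1}O_P\big((np)^{-1/2}+\log n/\lambda\big)=o_P((np)^{-1/2}),
$$

and part i) again follows from Theorems 2 and 3 i). ∎

### B.4 Proof of Theorem 5

Equation (5) holds for each fold. The weights $a_c$ average to one over the folds of a partition, so every $\bar\beta_m$ has the same linear term as $\hat\beta$. By Lemma 3 i), the means of degree $k>R$ sum to $O(\kappa^{-(R+1)/10})=o(n^{-1/2})$.

For $k\le R$, write $\delta_k$ as a polynomial in $a_c$ and $d_c=a_c(y_c-\mu_c)$. If all $d_c=0$, the true parameters solve the weighted likelihood equations for every $a$ near one. So $\delta_k$ vanishes on this subspace, and each of its monomials contains some $d_c$.

For $i+j\ge1$,

$$
\mathbb Ea_c^id_c^j=m^{i+j-1}\mathbb E(y_c-\mu_c)^j,
$$

which is zero if $j=1$. Thus $\mathbb E\delta_k$ is a polynomial in $m$ of degree at most $R-1$, without constant term. Every polynomial $P$ of degree below $R$ satisfies $\sum_{m=1}^R(-1)^{m-1}\binom RmP(m)=P(0)$. The jackknife therefore removes these means and preserves the linear term. ∎

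### B.5 Proof of (3)

By symmetry, $\tilde x$ equals $x$ minus a constant. Hence $\sum_c\tilde x_c\mu_c=O(p)\,\mathcal I$ and $\sum_c\tilde x_c\mu_cx_c\sim\mathcal I$. Since $s_{c1}+2s_{c2}+3s_{c3}=3\lambda^{-1}(1+1/\lambda)^2$, the first formula follows.

To compute $h_c$, split the functions of each index into $\operatorname{span}\{1,\sigma\}$ and its orthogonal complement. Multiplication by $\mu$ preserves the resulting tensor components, and the column space of $w$ splits along them.

- Components with two complement factors contribute a constant to $h_c$.
- The component with none contributes $O(1/(np))$.
- If only the factor $i$ is a complement, the remaining factor is spanned by $1,\sigma_j,\sigma_t$. Their normalized Gram matrix is the identity except for the entry $\tau\sigma_i$ between $\sigma_j$ and $\sigma_t$.

Each of the three components of the last kind contributes

$$
\frac{1-2/N}{N\lambda}\Big\{1+\frac{2-2\tau x_c}{1-\tau^2}\Big\}.
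$$

Thus $\frac12(h_c-s_{c1})+\mu_cs_{c2}$ is a constant of size $O(1/(N\lambda))$, plus $-3\tau^3x_c/\{(1-\tau^2)N\lambda\}$, plus $O(1/(np))$. The second formula follows. ∎

## C Intermediate results

### C.1 Incidental parameter Hessian

**Lemma 1.** Let $\omega$ be bounded above and away from zero. Then $H_\omega^{-1}$ and $P_\omega=wH_\omega^{-1}A\operatorname{diag}(\omega)$ are bounded in the maximum norm. Every entry of $H_\omega^{-1}-\operatorname{diag}(A\omega)^{-1}$ is $O(1/\min\{I,J,T\})$.

In particular, $\tilde x$ is bounded. In a proportional panel, $h_c=s_{c1}+O(1/(N^2p))$, and the analogous statement holds with weights $v$.

*Proof.* The off-diagonal blocks of $Aw$ and $\Pi$ cancel. On each diagonal block, their sum maps a matrix to itself plus its row and column means. Hence $Aw+\Pi\succeq\mathbb I$ and $H_\omega\succeq C^{-1}\mathbb I$.

Let $H_\omega\psi=g$ with $\|g\|_\infty\le1$. The root mean square of each block of $\psi$ is then at most $C$.

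Next, consider the equations for the lines inside slice $i$. Their principal submatrix has the same lower bound. Lines outside the slice enter equation $(i,j)$ only through terms bounded by $C\operatorname{avg}_t|\psi_{jt}|+C\operatorname{avg}_{i'}|\psi_{i'j}|$, whose root mean square over $j$ is at most $C$. The equations $(i,t)$ are analogous. So within each slice, the lines of either direction have root mean square at most $C$.

Finally, write $H_\omega=\operatorname{diag}(A\omega)+M$. Each $(M\psi)_l$ is bounded by averages of $|\psi|$ within the two slices that contain $l$. Hence $\|\psi\|_\infty\le C$.

The entries of $M$ are $O(1/\min\{I,J,T\})$, and

$$
H_\omega^{-1}-\operatorname{diag}(A\omega)^{-1}=-H_\omega^{-1}M\operatorname{diag}(A\omega)^{-1},
$$

which gives the entrywise bound. If $g$ is in the range of $A$, the inner product of $H_\omega\psi=g$ with $\Pi\psi$ shows that $\Pi\psi=0$. This gives the formula for $P_\omega$, and $h_c$ is the $c$th diagonal entry of $P_\mu$ divided by $\mu_c$. ∎

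### C.2 Moment bounds

A *mark* is a cell with a label $a$ or $y$. A list of marks stands for the product of the corresponding variables $\xi_c^a$ and $\xi_c^y$.

A *scheme* is a randomized procedure, independent of the data, that produces marks through successive *draws*. The type of a draw, its starting line or cell, and its choice of marks may depend arbitrarily on the past. Each draw places a nonempty subset of the marks in one of the following lists, chosen before the positions are sampled.

- **Line draw.** Given a line $l$, pick $c$ uniformly on $l$. The available marks are an $a$-mark at $c$ and a $y$-mark at a uniform cell on each of the other two lines through $c$.
- **Panel draw.** Pick $c$ uniformly in the panel. The available marks are an $a$-mark at $c$ and a $y$-mark at a uniform cell on each of the three lines through $c$.
- **Cell draw.** Given $c$, the available marks are a $y$-mark at a uniform cell on each of the three lines through $c$. This draw carries a weight $p$.

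A homogeneous polynomial $X$ of degree $k$ has *size at most* $\varsigma$ if

$$
X=\varsigma\,\mathbb E_{\rm scheme}\big[\chi\,p^{\#\text{cell draws}}\times\text{product of the marks}\big]
$$

for a scheme that places $k$ marks and a factor $\chi\in[-1,1]$ that depends on the run. Sizes add under sums, by mixing schemes. They multiply under products, by concatenating schemes.

**Lemma 2.** Let $X$ have degree $k\ge1$ and size at most one, with at most $s\le4$ marks per draw. Let $q$ be even and $M=kq$, with $M^3/\kappa$ sufficiently small.

i) $\|X\|_{L^q}\le C^k(M^3/\kappa)^{k/(2s)}$.

ii) $|\mathbb EX|\le C_k/\kappa$.

iii) If every run contains a cell draw, then $\|X\|_{L^q}\le C_{k,q}(p+1/\kappa)$.

iv) If $m=1$, $k\ge3$, the panel is proportional and $Np\ge1$, then $|\mathbb EX|\le C_k/(N^2p)$.

The bounds remain valid if the variables of one cell are multiplied by a number in $[0,1]$.

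*Proof.* We use only that the variables are centered and independent across cells, with $|\xi^a_c|\le C$ and $\mathbb E|\xi_c^y|^j\le C^jp^{1-j}$.

Represent $X^q$ by concatenating $q$ runs. Call a mark a *repeat* if its cell carries an earlier mark. Call it *costly* if it is a $y$-mark and its cell carries an earlier $y$-mark. The expectation of the product of the marks is zero if some cell carries exactly one mark. Otherwise there are at least $M/2$ repeats, and the expectation is at most $C^Mp^{-\#\text{costly}}$ in absolute value.

Let the *cost* of a draw be its weight times $p^{-\#\text{costly}}$, counting its own marks. A draw without a repeat costs at most one. We claim that, given any past,

$$
\mathbb E_{\rm scheme}[\text{cost}\times\mathbb 1\{\text{the draw has a repeat}\}]\le CM^3/\kappa .\tag{8}
$$

For every type of draw, a repeat has probability at most $CM/\min\{I,J,T\}$. It remains to treat costly marks.

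*Line draw.* Take $l=(i,j,\cdot)$. The $y$-marks are $(i,j',t)$ and $(i',j,t)$, with $i',j',t$ independent and uniform. They hit marks of earlier draws with probabilities at most $M/(JT)$ and $M/(IT)$. They coincide with probability $1/(IJ)$. Both are costly with probability at most $M^2/n$. Multiplying the first three probabilities by $1/p$ and the last by $1/p^2$ gives (8).

*Panel draw.* Each $y$-mark is uniform on the panel. Two of them coincide with probability $1/(IJ)$, $1/(IT)$ or $1/(JT)$. Two costly marks require a hit on an earlier draw or a triple coincidence, which has probability at most $CM/n$. Exposing the marks in turn, three costly marks have probability at most

$$
\frac Mn\cdot\frac M{IJ}\cdot\frac MT=\frac{M^3}{n^2}.
$$

Since $n^2p^3\ge\kappa$, (8) follows.

*Cell draw.* The marks on a given nonempty set $B$ of lines are all repeats with probability at most $\prod_{l\in B}M/|l|$. The definition of $\kappa$ says that $p^{1-|B|}\prod_{l\in B}|l|^{-1}\le1/\kappa$.

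This proves (8). At least $M/(2s)$ draws must contain a repeat. Summing over the possible sets of such draws and conditioning successively gives

$$
\mathbb EX^q\le(2C)^M(CM^3/\kappa)^{M/(2s)},
$$

which is i). For ii), apply the same argument to a single run, which needs at least one repeat. For iii), each of the $q$ runs contains a draw with expected cost at most $p+CM^3/\kappa$.

For iv), there are at least two repeats, and all repeats are costly. If they fall in different draws, the contribution is $O(\kappa^{-2})=O(N^{-2})$. If two fall in one draw, the calculations above give $O(1/(N^2p)+1/(np^2))$. Both bounds are $O(1/(N^2p))$. ∎

### C.3 Asymptotic expansion

Let $\nu_\delta$ be the block of $\nu$ that corresponds to $F_\delta$, and put $X_c=\partial\theta_c/\partial\nu_\delta$.

**Lemma 3.** Let Assumption 1 hold, $\kappa\ge(\log n)^{40}$, and $n$ be large.

i) The degree-$k$ parts of the entries of $u$, $\partial_\nu u$, $U_c$, $X_c$ and $f_cX_c$ at $\nu=0$ have size at most $C^{k+1}$. For $1\le k\le L$ and $q\le10L$, their $L^q$ norms are at most $\kappa^{-0.105k}$.

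ii) Outside an event whose probability decays faster than any power of $n$, these parts are at most $\kappa^{-k/10}$ in absolute value for $1\le k\le L$. Moreover, $F(\cdot,\xi)$ has a zero $\hat u=(\hat\delta,\hat\psi)$ with, entrywise,

$$
\hat u=\sum_{k=1}^Lu_k+O(n^{-10}),\qquad\{\partial_uF(\hat u,\xi)\}^{-1}=\sum_{k=0}^LQ_k+O(n^{-10}).
$$

iii) On the same event, $\hat\mu$ is a finite maximum likelihood fit on the cells with $a_cz_c>0$, and $\hat\beta=\beta^0+\hat\delta$ is unique. For $m=1$,

$$
np\,\hat{\mathcal I}^{-1}=W^{-1}+O(\kappa^{-1/10}),\qquad np\,\hat{\mathcal I}^{-1}\hat x_c=W^{-1}\tilde x_c+O(\kappa^{-1/10}).
$$

*Proof of i).* Write $F=\partial_uF(0,0)u+\mathcal R(u,\xi)$, so that $u=\partial_uF(0,0)^{-1}(\nu-\mathcal R)$. By Lemma 1, this inverse has bounded absolute row sums. It therefore increases sizes by at most a constant factor.

In (4), the nonconstant parts of $a_cz_{c\setminus l}$ under the line average are line draws. The nonconstant parts of $a_cz_c$ and the term $\xi_c^y$ under the panel average are panel draws. The three homogeneous parts of $U_c$ are cell draws. Each $f_c$ is bounded and analytic on a fixed complex neighborhood of $(\theta_c,U_c)=(0,0)$.

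Fix a direction $\nu_0$ with $\|\nu_0\|_\infty\le1$, and expand $u(\zeta\xi,\zeta'\nu_0)$ in $(\zeta,\zeta')$. By induction on the total degree, the sizes of its coefficients are bounded by the coefficients of the power series $\mathcal M$ that vanishes at the origin and solves

$$
\mathcal M=C\Big\{\zeta'+\bar\zeta+\frac{(\mathcal M+\bar\zeta)^2}{1-C(\mathcal M+\bar\zeta)}\Big\},\qquad\bar\zeta=(1+C\zeta)^4-1 .
$$

This scalar equation does not depend on $n$ and has an analytic solution near the origin. Cauchy's estimates give the size bounds for $u$ and $\partial_\nu u$. The other size bounds follow by composition.

Now apply Lemma 2 i) with $s=4$ and $M\le10L^2$. We have $(M^3/\kappa)^{1/8}\le C\kappa^{-17/160}$, and $17/160>0.105$.

*Proof of ii).* Markov's inequality with $q=2L$ and a union bound over polynomially many entries give the first claim. Fix $\xi$ in this event, and put

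$$
\bar u(\zeta)=\sum_{k=1}^L\zeta^ku_k,\qquad\bar Q(\zeta)=\sum_{k=0}^L\zeta^kQ_k .
$$

For complex $|\zeta|\le\kappa^{1/20}$, both $\bar u(\zeta)$ and $U(\zeta\xi)$ are uniformly $o(1)$. Hence

$$
F(\bar u(\zeta),\zeta\xi)\qquad\text{and}\qquad\partial_uF(\bar u(\zeta),\zeta\xi)\,\bar Q(\zeta)-\mathbb I
$$

are holomorphic and bounded by $n^C$ on this disc. By construction they vanish to order $L+1$ at zero. By the Schwarz lemma, their values at $\zeta=1$ are at most $n^C\kappa^{-L/20}$, which decays faster than any power of $n$.

The matrix $\bar Q(1)$ and the second derivatives of $F$ near $\bar u(1)$ are bounded by $n^C$. For a sufficiently large constant $C'$, the map

$$
g\mapsto g-F(\bar u(1)+\bar Q(1)g,\xi)
$$

is therefore a contraction of the ball $\|g\|_\infty\le n^{-C'}$ into itself. Its fixed point gives $\hat u$ and both approximations.

*Proof of iii).* Multiplying $F_l=0$ by $p|l|r_l$ gives

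$$
\sum_{c\in l}a_c(\hat\mu_c-y_c)+p|l|r_l(\Pi\psi)_l=0 .
$$

Multiply by $(\Pi\psi)_l$ and sum over $l$. The first term vanishes because $w\Pi=0$, so $\sum_l|l|r_l(\Pi\psi)_l^2=0$. Hence $r_l(\Pi\psi)_l=0$ for all $l$. A solution of $F=(\nu_\delta,0)$ thus satisfies

$$
\sum_{c\in l}a_c(\hat\mu_c-y_c)=0\quad\text{for all }l,\qquad\sum_ca_c\tilde x_c(\hat\mu_c-y_c)=np\,\nu_\delta .\tag{9}
$$

The same argument applies for real $\xi$ near zero.

On cells with $a_cz_c=0$, both $a_c\hat\mu_c$ and $a_cy_c$ vanish. On the other cells, $0<\hat\mu_c<1$. For $\nu_\delta=0$, the equations (9) are the first-order conditions of their concave log-likelihood, so $\hat\mu$ is a finite maximizer.

Since $\partial_uF(\hat u,\xi)$ is invertible, (9) is solvable for all small $\nu_\delta$. If $\tilde x_c'b+(w\phi)_c=0$ on the retained cells, (9) gives $b'\nu_\delta=0$ for all such $\nu_\delta$, so $b=0$. This proves uniqueness of $\hat\beta$.

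Finally, differentiating (9) in $\nu_\delta$ gives $\partial\delta/\partial\nu_\delta=np\,\hat{\mathcal I}^{-1}$ and $X_c=np\,\hat{\mathcal I}^{-1}\hat x_c$. The degree-zero parts of these derivatives are $W^{-1}$ and $W^{-1}\tilde x_c$, and ii) bounds the rest. ∎

### C.4 Variance of the higher-order terms

**Lemma 4.** Under the conditions of Lemma 3, $\delta_1=\mathcal I^{-1}\sum_ca_c\tilde x_c(y_c-\mu_c)$, and

$$
\sum_{k=2}^L\operatorname{Var}(\delta_k)^{1/2}\le C(np)^{-1/2}\kappa^{-1/20}.
$$

*Proof.* Differentiate (9) near $\xi=0$ with respect to the variables of cell $c$. By the symmetry of the likelihood Hessian,

$$
\frac{\partial\delta}{\partial\xi_c^y}=\frac{X_c}n,\qquad\frac{\partial\delta}{\partial\xi_c^a}=-\frac{\hat\mu_cX_c}{np}=-\frac{(p+U_c)f_cX_c}{np}.\tag{10}
$$

These are identities between analytic functions, so they hold between their homogeneous parts at every $\xi$. The degree-zero parts give the formula for $\delta_1$.

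The Efron–Stein inequality gives

$$
\operatorname{Var}(\delta_k)\le\sum_c\mathbb E\{\delta_k(\xi)-\delta_k(\xi)|_{\xi_c=0}\}^2 .
$$

Integrate (10) along the segment from $0$ to $\xi_c$. Writing $[\cdot]_j$ for the part of degree $j$, the difference in braces becomes $(np)^{-1}$ times an average of

$$
p\xi_c^y[X_c]_{k-1}-\xi_c^a\,p[f_cX_c]_{k-1}-\xi_c^a\sum_{j=1}^3[U_c]_j[f_cX_c]_{k-1-j}.\tag{11}
$$

The polynomials are evaluated with $\xi_c$ scaled by a number in $[0,1]$. By the last statement of Lemma 2, the moment bounds of Lemma 3 i) still apply.

If $0\le Y\le n^C$ and $\mathbb EY\le Cp$, Hölder's inequality gives $\mathbb EY|Y'|\le Cp\|Y'\|_{L^q}$ with $q=L$, for any $Y'$. This applies to $Y=(p\xi_c^y)^2$. It also applies to $Y=|[U_c]_j|$, because

$$
\mathbb E|[U_c]_j|\le p\,\mathbb E\prod_{l\ni c}(2+r_l)\le Cp .
$$

Hence the second moment of (11) is at most $Cp\,\kappa^{-(k-1)/10}$. Summing over the cells gives $\operatorname{Var}(\delta_k)\le C(np)^{-1}\kappa^{-(k-1)/10}$, and summing the square roots over $k$ completes the proof. ∎

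## References

Candès, E. J., and P. Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics* 48.

Cox, D. R., and E. J. Snell (1968). A general definition of residuals. *Journal of the Royal Statistical Society B* 30.

Czarnowske, D., and A. Stammann (2022). Latent unbalancedness in three-way gravity models. Preprint.

Czarnowske, D., and A. Stammann (2025). (Debiased) inference for fixed effects estimators with three-dimensional panel and network data. arXiv:2512.18678.

Delcourt, M., T. Kelly, and L. Postle (2024). Clique decompositions in random graphs via refined absorption. Preprint.

Dhaene, G., and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

Fernández-Val, I., and M. Weidner (2016). Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics* 192.

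Fienberg, S. E., and A. Rinaldo (2012). Maximum likelihood estimation in log-linear models. *Annals of Statistics* 40.

Füredi, Z., and J. Komlós (1981). The eigenvalues of random symmetric matrices. *Combinatorica* 1.

Haberman, S. J. (1974). *The Analysis of Frequency Data*. University of Chicago Press.

Hahn, J., and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Higgins, A. (2026). Jackknife inference for fixed effects models. arXiv:2602.21903.

Hughes, D. W. (2022). A jackknife bias correction for nonlinear network data models with fixed effects. arXiv:2203.15603.

Mahabaduge, G., and M. Simkin (2025). On fractional triangle decompositions of random graphs. Preprint.

Muris, C., and C. Pakel (2025). Triadic network formation. arXiv:2509.26420.

Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika* 43.

Resende, L., G. Lecué, L. Wilner, and P. Choné (2025). Statistical inference in large multi-way networks. arXiv:2512.02203.

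Stammann, A. (2023). Debiased fixed effects estimation of binary logit models with three-dimensional panel data. arXiv:2311.04073.

Weidner, M., and T. Zylkin (2021). Bias and consistency in three-way gravity models. *Journal of International Economics* 132.
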